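# A Short Proof of the Primal-Dual Guarantees for Low-Rank Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank constrained Markov decision processes (CMDPs) can be learned online even when their transition features are unknown. Zhou, Zhang, Bai, Zhao and Qian showed that their algorithm REP-PD-TEG has regret and soft violation $\widetilde O(K^{1/2+p})$ over $K$ episodes when it explores with probability $k^{-p}$ in episode $k$. Their analysis relies on a maximum-likelihood generalization theorem, Freedman's inequality, matrix concentration and strong duality. We prove the same theorem, for the same algorithm and with the same stated dependence on every parameter, without invoking any of these results. The only probabilistic input is Ville's inequality. Model error and bonus are merged into one function of the state, which is summed by one bilinear estimate, and the violation is read off from the drift of the dual variable. The same lemmas prove the hard-violation theorem for REP-PD-H-TEG without its action-gap assumption, and improve the dependence of that violation on $K$ from $K^{1/2+p}$ to $K^{2p}$.

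## 1 Introduction

In a CMDP, an agent maximizes reward while keeping an expected utility above a threshold. When the transition kernel has low rank but unknown factors, the agent must also learn a representation. Zhou et al. [1] give two algorithms for this problem. Their main result, Theorem 3.1 of [1], bounds the regret and soft violation of REP-PD-TEG. A companion result, their Theorem 4.1, bounds the regret and hard violation of REP-PD-H-TEG.

Much of their proof moves between distributions. It passes from realized samples to averaged designs, from empirical to population covariances, and from probing policies to target policies. Several error terms are then summed separately, and strong duality extracts the violation.

In this paper, we show that most of these steps can be dropped. Our contributions are the following.

- **A short proof of the main theorem.** We maximize over actions first, so that the error is a function of the state and refers to no target policy. One scalar inequality then controls model error and bonus together (Lemma B.1). Cauchy–Schwarz in the learned features gives optimism (Lemma B.2). Cauchy–Schwarz in the true features sums all errors at once (Lemma B.3).
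- **One comparison for both violation criteria.** Comparing with the Slater policy shows that a large multiplier makes the planned policy nearly feasible (Lemma B.4). No optimal multiplier or averaged policy is needed.
- **A stronger hard-violation theorem.** The action gap assumed in [1] is unnecessary. The errors are square-summable, so under uniform probing the hard violation of the return policies is polylogarithmic in $K$.

**Table 1.** Ingredients of the two proofs of the soft-violation theorem. Numbers in the middle column refer to [1].

| Step | Zhou et al. [1] | This paper |
|---|---|---|
| Concentration | Cited MLE theorem, Freedman's inequality, matrix concentration (D.2, D.4, D.6) | Two scalar supermartingales per model |
| Change of distribution | Three policy-dependent coverage coefficients (D.5, D.7, D.8) | A maximum over actions |
| Optimism | Population bonus, then empirical bonus (D.8, D.9) | One pointwise inequality |
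| Summation | Separate bonus, model-error and initial-state sums (D.10–D.12) | One sum |
| Violation | Strong duality, multiplier bound, averaged policy, cited conversion lemma (2.4, B.5, D.13) | Telescoping the dual update |

**Remark on the action dependence.** The potential argument in [1] is built on the probing distributions, which costs a factor $\sqrt{|\mathcal A|}$ when $p=0$. As far as we can see, substituting the tuning into its Lemmas D.10 and D.11 then gives $|\mathcal A|^{3/2}$ rather than the stated $|\mathcal A|$. We use the occupancies of the return policies, as in [2], and obtain the stated factor.

### 1.1 Related Work

**Constrained RL.** Primal-dual analyses of CMDPs commonly bound the violation through strong duality [7, 8, 9]. So does the model-free method of Liu et al. [6] for low-rank CMDPs, which has rate $\widetilde O(K^{3/4})$. The alternative used here, a drift bound under Slater's condition, comes from virtual-queue methods [11] and appears for tabular CMDPs in [12]. Softmax planning with a dual search inside each episode is due to Ghosh et al. [9, 10]. Our improved hard-violation bound adapts the observation that few episodes can have a confidence width above the Slater margin [12, 13].

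**Representation learning without constraints.** Maximum-likelihood feature learning and the idea of bounding an error through the preceding transition come from FLAMBE [3]. The bonus and near-optimism at the initial distribution come from REP-UCB [2].

The closest statistical analysis is that of Huang et al. [4], for a different, finite-horizon algorithm. They already work directly with the empirical Gram matrix, and their Lemma C.1 bounds the propagated model error pointwise by the bonus. Our Lemma B.2 rests on the discounted form of that inequality, and we claim neither idea as new. Huang and Cheng [5] obtain sharper unconstrained rates with a different bonus.

The other tools are also known: square-root likelihood ratios [16, 17], bilinear factorization of roll-in distributions [14, 15], the elliptical potential [18], domination of a late bonus by earlier ones [19], and value-difference identities [20]. What we add is their arrangement around a single error function and a single sum, which reduces the whole constrained analysis to four short lemmas.

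## 2 Background

The CMDP is $(\mathcal S,\mathcal A,P^\star,r,g,\gamma,d_1)$. The state space is measurable, $\mathcal A$ is finite, and $d_1$ is the initial distribution. The reward $r$ and utility $g$ are known, bounded and measurable. Put $H=1/(1-\gamma)$, where $0<\gamma<1$. Policies are stationary, and $U$ is the uniform policy.

We write $x=(s,a)$, $m(v)=\int v\,dm$ for a measure $m$, $Pv(x)=\int v(y)P(y|x)\,dy$, and $\|z\|_M^2=z^\top Mz$. For a kernel $P$ and a bounded signal $c$, let
$$
V^\pi_{P,c}(s)=\mathbb E_{P,\pi}\Big[\sum_{h\ge0}\gamma^hc(S_h,A_h)\,\Big|\,S_0=s\Big],\qquad Q^\pi_{P,c}=c+\gamma PV^\pi_{P,c}(\cdot).
$$
The first step is undiscounted, as in the Bellman equation and the proofs of [1]. A value $V$ written without an argument is averaged over $d_1$, and $V^\pi_c$ means $V^\pi_{P^\star,c}$. The state occupancy $d^\pi$ is the probability measure with $d^\pi(v)=(1-\gamma)V^\pi_v$ for bounded functions $v$ of the state.

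Returns are normalized as in [1]. We use only that $0\le Q^\pi_{P^\star,c}\le1$ for all $\pi$ and $c\in\{r,g\}$, which implies $|r|,|g|\le1$.

Given $b\in(0,1]$, let $\pi^\star$ maximize $V_r^\pi$ subject to $V_g^\pi\ge b$. A sequence $\pi_1,\dots,\pi_K$ is measured by
$$
\mathrm{Regret}=\sum_k(V_r^{\pi^\star}-V_r^{\pi_k}),\quad
\mathrm{Violation}_{\rm soft}=\Big[\sum_k(b-V_g^{\pi_k})\Big]_+,\quad
\mathrm{Violation}_{\rm hard}=\sum_k[b-V_g^{\pi_k}]_+ .
$$

**Assumption 2.1 (Slater's condition).** Some policy $\bar\pi$ has $V_g^{\bar\pi}\ge b+\theta$, where $\theta>0$. Necessarily $\theta\le1$.

**Assumption 2.2 (Realizable low-rank class).** The kernel $P^\star=(\mu^\star,\phi^\star)$ belongs to a known finite class $\mathcal M$. Each $(\mu,\phi)\in\mathcal M$ defines a transition density $P(y|x)=\langle\phi(x),\mu(y)\rangle$ with factors in $\mathbb R^d$. They satisfy $\|\phi(x)\|\le1$ and $\|\int\mu(y)v(y)\,dy\|\le\sqrt d$ for all measurable $v:\mathcal S\to[0,1]$.

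The normalization of every candidate is explicit in [2] and is used in Lemmas D.6 and D.8 of [1]. We take $|\mathcal M|\ge2$, listing a lone model twice if necessary.

**Oracles.** As in [1], the learner can sample from $d^\pi$, maximize likelihood over $\mathcal M$, and plan exactly in a fitted model. Ties are broken by a fixed measurable rule. The notation $\widetilde O$ hides polylogarithmic factors, including those in $K$, $|\mathcal M|$ and $1/\delta$.

## 3 Soft Violation via Dual Drift

### 3.1 The REP-PD-TEG Algorithm

We restate the algorithm of [1], numbering its transitions consecutively. Fix a schedule $1\ge\epsilon_1\ge\dots\ge\epsilon_K>0$.

**Algorithm 1 (REP-PD-TEG [1]).** Start from $\pi_0=U$ and $Y_1=0$. In episode $k=1,\dots,K$:

1. Put $q_k=(1-\epsilon_k)\pi_{k-1}+\epsilon_kU$ and draw $s_{3k-2}\sim\rho_k:=d^{\pi_{k-1}}$.
2. For $t=3k-2,3k-1,3k$, draw $a_t\sim q_k(\cdot|s_t)$ and $y_t\sim P^\star(\cdot|x_t)$, where $x_t=(s_t,a_t)$. If $t<3k$, set $s_{t+1}=y_t$.
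3. Let $\widehat P_k=(\widehat\mu_k,\widehat\phi_k)$ maximize $\sum_{t\le3k}\ln P(y_t|x_t)$ over $P\in\mathcal M$.
4. With $I_k=\{t\le3k:3\nmid t\}$, set
$$
\widehat\Sigma_k=\lambda_kI+\sum_{t\in I_k}\widehat\phi_k(x_t)\widehat\phi_k(x_t)^\top,\qquad
\widehat b_k(x)=\min\big\{\alpha_k\|\widehat\phi_k(x)\|_{\widehat\Sigma_k^{-1}},\ \bar b\big\}.
$$
5. Let $\pi_k$ be an optimal policy in $\widehat P_k$ for the signal $r+\widehat b_k+Y_k(g+\widehat b_k)$.
6. Set $Y_{k+1}=\Pi_{[0,\xi]}(Y_k+\eta u_k)$, where $u_k=b-V^{\pi_k}_{\widehat P_k,g+\widehat b_k}$.

The *return policies* are the $\pi_k$. The *execution policies* are $\widetilde\pi_k=(1-\epsilon_k)\pi_k+\epsilon_kU$.

### 3.2 Regret and Soft-Violation Guarantees

Put
$$
\Gamma_k=|\mathcal A|/\epsilon_k,\qquad L=\ln(2|\mathcal M|/\delta),\qquad D=2(d+1)\ln(1+K),\qquad\lambda=\max_{k\le K}\lambda_k .
$$
We allow any parameters satisfying
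$$
\lambda_k\ge1,\qquad\bar b\ge1,\qquad\gamma^2\sqrt{d\lambda_k+20\Gamma_kL}\ \le\ \alpha_k\ \le\ \bar b\sqrt{\lambda_k}. \tag{1}
$$
The bounds are expressed through
$$
W=\bar bH\big(H+\sqrt{\lambda D}\big)\sqrt{D\,(d+1+8\Gamma_KL)} . \tag{2}
$$

**Theorem 3.1 (Soft violation; Theorem 3.1 of [1]).** Let Assumptions 2.1 and 2.2 hold and fix $\delta\in(0,1)$. Run Algorithm 1 with (1), $\xi=2/\theta$ and $\eta=2/(\theta\bar bH\sqrt K)$. With probability at least $1-\delta$, the return policies satisfy
$$
\mathrm{Regret}\le5W\sqrt K/\theta,\qquad\mathrm{Violation}_{\rm soft}\le6W\sqrt K .
$$
In particular, if $\epsilon_k=k^{-p}$ with $p\in[0,1/2)$ and $\lambda_k=\widetilde O((\Gamma_k+d^2)/d)$, then
$$
\mathrm{Regret}\le\widetilde O\Big(\frac{|\mathcal A|\bar bd^2K^{1/2+p}}{\theta(1-\gamma)^2}\Big),\qquad
\mathrm{Violation}_{\rm soft}\le\widetilde O\Big(\frac{|\mathcal A|\bar bd^2K^{1/2+p}}{(1-\gamma)^2}\Big).
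$$
Passing to the execution policies increases each quantity by at most $H\sum_k\epsilon_k$.

Appendix B contains the proof.

**Remark 3.2 (The tuning of [1]).** With $\iota_k=\ln(|\mathcal M|k/\delta)\ge L/2$, Zhou et al. take $\lambda_k$ of order $(\Gamma_k+d^2)\iota_k/d$, $\alpha_k$ of order $\sqrt{\gamma(\Gamma_k+d^2)\iota_k}$, and $\bar b\ge\max_k\alpha_k/\sqrt{\lambda_k}$. This satisfies (1) when the leading factors are large enough, as their Lemmas D.6 and D.9 also require.

The condition $\bar b\ge1$ then follows from $\bar b^2\gtrsim\gamma d$, except in the limit $\gamma\to0$. A lower bound of this kind is tacit in their estimate $\|V^\pi_{\widehat P_k,r+\widehat b_k}\|_\infty\lesssim\bar bH$, and the statement needs one. To see this, take one state, two actions, $d=1$, $r=(1-\gamma)\mathbf 1\{a=1\}$, $g=(1-\gamma)\mathbf 1\{a=2\}$ and $b=\theta=1/2$. The first episode has violation $1/2$ however small $\gamma$ and $\bar b$ are.

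**Corollary 3.3 (Two schedules).** Up to problem-dependent factors, $p=0$ gives regret and soft violation $\widetilde O(\sqrt K)$ for the return policies. The choice $p=1/4$ gives $\widetilde O(K^{3/4})$ for the execution policies, since $\sum_{k\le K}k^{-p}\le K^{1-p}/(1-p)$.

## 4 Hard Violation via Square-Summable Errors

### 4.1 The REP-PD-H-TEG Algorithm

The second algorithm of [1] keeps steps 1–4 and replaces steps 5–6 by a search. Let $Q_{k,Y}$ be the optimal action-value function in $\widehat P_k$ for the signal $r+\widehat b_k+Y(g+\widehat b_k)$. Define
$$
\pi_{k,Y}(a|s)\propto\exp\big(Q_{k,Y}(s,a)/\tau\big),\qquad
\ell_k=C_{\rm cert}\sqrt{H\Gamma_k\iota_k/k},\qquad Y_{\max}=K^{1/4}.
$$
Call $Y$ *certified* if
$$
V^{\pi_{k,Y}}_{\widehat P_k,\,g-\widehat b_k}-\ell_k\ge b .
$$
The test in [1] takes the positive part of the left side, which changes nothing because $b>0$.

The algorithm scans the grid $(\{0,\eta_h,2\eta_h,\dots\}\cap[0,Y_{\max}])\cup\{Y_{\max}\}$ in increasing order. It lets $Y_k$ be the first certified point, or $Y_{\max}$ if there is none, and returns $\pi_k=\pi_{k,Y_k}$.

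### 4.2 Regret and Hard-Violation Guarantees

**Theorem 4.1 (Hard violation without an action gap).** Let Assumptions 2.1 and 2.2 hold. Run REP-PD-H-TEG with (1) and a constant $C_{\rm cert}\ge4$. As in [1], take
$$
\frac{\alpha_k}{\sqrt{\lambda_k}}=\widetilde O(\sqrt d),\qquad
\tau=\Theta\Big(\frac H{\sqrt K\ln|\mathcal A|}\Big),\qquad
\eta_h=\Theta\Big(\frac\tau{HK^{3/4}}\Big).
$$
With probability at least $1-\delta$, the return policies satisfy
$$
\mathrm{Regret}\le\widetilde O(WK^{3/4}),\qquad
\mathrm{Violation}_{\rm hard}\le O\big(\min\{W\sqrt K,\ W^2/\theta\}\big)+16\,\theta^{-4}.
$$
Passing to the execution policies increases each quantity by at most $H\sum_k\epsilon_k$.

Appendix C contains the proof. Under the tuning of [1] we have $W=\widetilde O(|\mathcal A|\bar bd^2H^2K^p)$, so this implies Theorem 4.1 of [1].

**Corollary 4.2 (Polynomial schedules).** Under that tuning, the hard violation of the return policies is $\widetilde O(K^{2p})$ up to problem-dependent factors. For $p=0$ it is polylogarithmic in $K$. For $p=1/8$, the execution policies have regret and hard violation $\widetilde O(K^{7/8})$.

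## 5 Conclusion

Both guarantees of [1] follow from one scalar concentration lemma, two uses of Cauchy–Schwarz in feature space, and a comparison with the optimal and Slater policies.

**Limitations.** We keep the finite realizable class and the exact oracles of [1], and roll-in trajectories remain uncharged. The regret of REP-PD-H-TEG stays at order $K^{3/4+p}$. We have not optimized the powers of $d$, of $|\mathcal A|$, or of the logarithms.

## References

[1] C. Zhou, C. Zhang, W. Bai, H. Zhao, H. Qian. Primal-dual representation learning for low-rank constrained MDPs. arXiv:2610.30756, 2026.

[2] M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.

[3] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.

[4] R. Huang, D. Li, Y. Liang, J. Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. ICML, 2026. arXiv:2605.01242.

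[5] R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

[6] K. Liu, G. Xiong, S. Tang, W. Si, J. Li. Provably efficient representation learning for low-rank CMDPs. arXiv:2611.07295, 2026.

[7] Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

[8] D. Ding, X. Wei, Z. Yang, Z. Wang, M. Jovanović. Provably efficient safe exploration via primal-dual policy optimization. AISTATS, 2021.

[9] A. Ghosh, X. Zhou, N. Shroff. Provably efficient model-free constrained RL with linear function approximation. NeurIPS, 2022.

[10] A. Ghosh, X. Zhou, N. Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. AISTATS, 2024.

[11] H. Yu, M. Neely, X. Wei. Online convex optimization with stochastic constraints. NeurIPS, 2017.

[12] T. Liu, R. Zhou, D. Kalathil, P. R. Kumar, C. Tian. Learning policies with zero or bounded constraint violation for constrained MDPs. NeurIPS, 2021.

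[13] T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. arXiv:2502.10138, 2025.

[14] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[15] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.

[16] T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. Annals of Statistics 34, 2006.

[17] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[18] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[19] R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.

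[20] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[21] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

## Appendix Roadmap

Appendix A defines the error functions and proves three textbook lemmas. Appendix B proves Theorem 3.1. Appendix C, which the main theorem does not need, proves Theorem 4.1. No lemma of [1] is used.

## A Notation and Auxiliary Lemmas

For $P\in\mathcal M$, let $f_P(x)=\frac12\int|P(y|x)-P^\star(y|x)|\,dy$. Define
$$
F_k(s)=\max_af_{\widehat P_k}(s,a),\qquad
G_k(s)=\max\Big\{F_k(s),\ D^{-1/2}\max_a\|\widehat\phi_k(s,a)\|_{\widehat\Sigma_k^{-1}}\Big\}.
$$
Thus $F_k$ is the model error at a state, and $G_k$ merges it with the rescaled bonus. We have $L>1$, $D>2$ and $\|\widehat\phi_k\|_{\widehat\Sigma_k^{-1}}\le\lambda_k^{-1/2}$. By (1), the cap $\bar b$ is therefore never active, and
$$
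0\le F_k\le G_k\le1,\qquad
\widehat b_k=\alpha_k\|\widehat\phi_k\|_{\widehat\Sigma_k^{-1}}\le\bar b\sqrt{\lambda D}\,G_k . \tag{3}
$$
When $k$ is clear, write $\widehat V^\pi_c=V^\pi_{\widehat P_k,c}$. The *initial error* and the *width* of episode $k$ are
$$
e_k=d_1(F_k),\qquad w_k=e_k+\widehat V^{\pi_k}_{\widehat b_k}.
$$

We use Ville's inequality [21]: a nonnegative supermartingale with $N_0=1$ satisfies $\Pr(\sup_nN_n\ge e^L)\le e^{-L}$.

**Lemma A.1 (Scalar concentration).** Let $Z_t\ge0$ be integrable and adapted to a filtration, and let $\mathbb E_{t-1}$ denote conditional expectation at time $t-1$. With probability at least $1-e^{-L}$, for all $n$,
$$
\sum_{t\le n}(1-\mathbb E_{t-1}Z_t)\le L-\sum_{t\le n}\ln Z_t .
$$

*Proof.* Since $ze^{1-z}\le1$, the product $N_n=\prod_{t\le n}Z_te^{1-\mathbb E_{t-1}Z_t}$ is a nonnegative supermartingale. Apply Ville's inequality and take logarithms. ∎

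**Lemma A.2 (Elliptical potential).** Let $z_1,\dots,z_n\in\mathbb R^m$ have norm at most $1$, and let $M_i=I+\sum_{j\le i}z_jz_j^\top$. Then
$$
\sum_{i\le n}\|z_i\|^2_{M_{i-1}^{-1}}\le2m\ln(1+n/m).
$$
The right side is at most $D$ when $(m,n)=(d,K)$ or $(d+1,K+1)$.

*Proof.* The $i$th term $\omega_i$ lies in $[0,1]$, so $\omega_i\le2\ln(1+\omega_i)=2\ln(\det M_i/\det M_{i-1})$. Sum over $i$ and use $\det M_n\le(\operatorname{tr}M_n/m)^m\le(1+n/m)^m$. ∎

**Lemma A.3 (Value differences).** Let $P,P'$ be kernels, $\pi,\pi'$ policies, $c$ a bounded signal, and $v,F$ bounded functions of the state.

(i) $V^\pi_{P,v}=d_1(v)+\gamma V^\pi_{P,Pv}$.

(ii) Suppose $0\le V^\pi_{P',c}(\cdot)\le B$ and $\frac12\int|P-P'|(y|s,a)\,dy\le F(s)$ for all $(s,a)$. Then $|V^\pi_{P,c}-V^\pi_{P',c}|\le\gamma B\,V^\pi_{P,F}$.

(iii) $|V^\pi_{P,c}-V^{\pi'}_{P,c}|\le H\sup_s\big|\langle\pi(\cdot|s)-\pi'(\cdot|s),\,Q^{\pi'}_{P,c}(s,\cdot)\rangle\big|$.

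*Proof.* Telescoping along a trajectory gives
$$
V^\pi_{P,c}-d_1(v)=V^\pi_{P,\;c+\gamma Pv-v}.
$$
For (i), take $c=0$. For (ii), take $v=V^\pi_{P',c}(\cdot)$. At every state, $c+\gamma P'v-v$ has mean zero under $\pi$. The right side therefore equals $\gamma V^\pi_{P,(P-P')v}$, and $|(P-P')v|\le BF$. For (iii), take $v=V^{\pi'}_{P,c}(\cdot)$. The signal on the right becomes $Q^{\pi'}_{P,c}-v$, whose mean under $\pi(\cdot|s)$ is the stated inner product. ∎

## B Soft-Violation Analysis

### B.1 Supporting Lemmas

Lemmas B.1–B.3 use only (1) and steps 1–4 of Algorithm 1. They hold for any rule that computes $\pi_k$ from the first $3k$ transitions, and so apply to both algorithms.

**Lemma B.1 (Errors on past data).** With probability at least $1-\delta$, for all $k\le K$,
$$
\text{(a)}\ \ \sum_{i\le k}\rho_i(G_k^2)\le8\Gamma_kL,\qquad\qquad
\text{(b)}\ \ \sum_{t\in I_k}\big(\widehat P_kF_k(x_t)\big)^2\le20\Gamma_kL .
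$$

*Proof.* We apply Lemma A.1 twice for each fixed $P=(\mu,\phi)\in\mathcal M$. All the resulting inequalities hold together with probability at least $1-2|\mathcal M|e^{-L}=1-\delta$. On that event we may substitute $P=\widehat P_k$.

*First application.* Take $Z_t=\sqrt{P(y_t|x_t)/P^\star(y_t|x_t)}$, and let $\mathbb E_{t-1}$ condition on everything drawn before $y_t$. Then $\mathbb E_{t-1}Z_t=J_t:=\int\sqrt{P(y|x_t)P^\star(y|x_t)}\,dy$. Cauchy–Schwarz applied to $|\sqrt P-\sqrt{P^\star}|\,(\sqrt P+\sqrt{P^\star})$ gives
$$
f_P(x_t)^2\le(1-J_t)(1+J_t)\le2(1-J_t).
$$
For $P=\widehat P_k$ we have $\sum_{t\le3k}\ln Z_t\ge0$, because $P^\star\in\mathcal M$. Hence
$$
\sum_{t\le3k}f_{\widehat P_k}(x_t)^2\le2L . \tag{4}
$$

*Second application.* Let $\Lambda_i=I+\sum_{j\le i}\phi(x_{3j-2})\phi(x_{3j-2})^\top$. Define functions of $x$, with values in $[0,1]$, by
$$
h_{3i-2}=\max\big\{f_P^2,\ D^{-1}\|\phi\|^2_{\Lambda_{i-1}^{-1}}\big\},\qquad h_{3i-1}=h_{3i}=f_P^2 .
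$$
Now let $\mathbb E_{t-1}$ condition on everything drawn before $s_t$, namely $x_1,\dots,x_{t-1}$ and those $y_j$ with $j<t$ and $3\mid j$. This information determines $h_t$. The conditional law $m_t$ of $s_t$ is $\rho_i$ if $t=3i-2$, and $P^\star(\cdot|x_{t-1})$ otherwise.

Take $Z_t=e^{-h_t(x_t)}$. For $t\le3k$, every action has probability at least $1/\Gamma_k$. Since $1-e^{-h}\ge h/2$ on $[0,1]$,
$$
1-\mathbb E_{t-1}Z_t\ \ge\ \tfrac12\mathbb E_{t-1}h_t(x_t)\ \ge\ \frac{m_t(\max_ah_t)}{2\Gamma_k}.
$$
For $P=\widehat P_k$, (4) and Lemma A.2 give $-\sum_{t\le3k}\ln Z_t=\sum_{t\le3k}h_t(x_t)\le2L+1\le3L$. So Lemma A.1 yields $\sum_{t\le3k}m_t(\max_ah_t)\le8\Gamma_kL$.

For this $P$ and $i\le k$, we have $\widehat\Sigma_k\succeq\Lambda_{i-1}$, and hence $\max_ah_{3i-2}\ge G_k^2$. For the other indices, $\max_ah_t=F_k^2$. Therefore
$$
\sum_{i\le k}\rho_i(G_k^2)+\sum_{t\in I_k}P^\star(F_k^2)(x_t)\le8\Gamma_kL . \tag{5}
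$$
This contains (a).

For (b), $0\le F_k\le1$ implies $\widehat P_kF_k\le P^\star F_k+f_{\widehat P_k}$. Thus $(\widehat P_kF_k)^2\le2P^\star(F_k^2)+2f_{\widehat P_k}^2$. By (4) and (5), the sum over $I_k$ is at most $16\Gamma_kL+4L\le20\Gamma_kL$. ∎

From here on we work on the event of Lemma B.1, and every argument is deterministic.

**Lemma B.2 (The bonus covers the value error).** For all $k$, all policies $\pi$ and $c\in\{r,g\}$,
$$
|\widehat V^\pi_c-V^\pi_c|\le e_k+\widehat V^\pi_{\widehat b_k}.
$$

*Proof.* Let $v=\int\widehat\mu_k(y)F_k(y)\,dy$, so that $\widehat P_kF_k=\langle\widehat\phi_k,v\rangle$. By Assumption 2.2 and Lemma B.1(b),
$$
\|v\|^2_{\widehat\Sigma_k}=\lambda_k\|v\|^2+\sum_{t\in I_k}\big(\widehat P_kF_k(x_t)\big)^2\le d\lambda_k+20\Gamma_kL .
$$
Cauchy–Schwarz, (1) and (3) give $\gamma^2\widehat P_kF_k\le\widehat b_k$ pointwise. Lemma A.3(ii) with $P=\widehat P_k$, $P'=P^\star$ and $B=1$, followed by Lemma A.3(i), gives
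$$
|\widehat V^\pi_c-V^\pi_c|\le\gamma\widehat V^\pi_{F_k}=\gamma e_k+\gamma^2\widehat V^\pi_{\widehat P_kF_k}\le e_k+\widehat V^\pi_{\widehat b_k}.\qquad∎
$$

**Lemma B.3 (The widths are square-summable).** We have $\sum_{k\le K}w_k^2\le W^2$, and hence $\sum_{k\le K}w_k\le W\sqrt K$.

*Proof.* Lemma A.3(ii) with $P=P^\star$, $P'=\widehat P_k$, $c=\widehat b_k$ and $B=\bar bH$ gives
$$
\widehat V^{\pi_k}_{\widehat b_k}\le V^{\pi_k}_{\widehat b_k}+\gamma\bar bH\,V^{\pi_k}_{F_k}.
$$
Also $e_k\le V^{\pi_k}_{F_k}$, and $1+\gamma\bar bH\le\bar bH$ because $\bar b\ge1$. With (3), these give
$$
w_k\le\bar b\big(H+\sqrt{\lambda D}\big)V^{\pi_k}_{G_k}=\bar bH\big(H+\sqrt{\lambda D}\big)\,\rho_{k+1}(G_k), \tag{6}
$$
where $\rho_{k+1}=d^{\pi_k}$, also for $k=K$.

Define vectors in $\mathbb R^{d+1}$ by
$$
z_i=\Big(1-\gamma,\ \gamma\,\mathbb E_{s\sim\rho_i,\,a\sim\pi_{i-1}(\cdot|s)}\,\phi^\star(s,a)\Big),\qquad
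v_k=\Big(d_1(G_k),\ \int\mu^\star(y)G_k(y)\,dy\Big).
$$
Then $\|z_i\|\le1$ and $\|v_k\|^2\le d+1$. Lemma A.3(i), multiplied by $1-\gamma$, says that $\rho_i(G_k)=\langle z_i,v_k\rangle$ for all $i$ and $k$. With $M_k=I+\sum_{i\le k}z_iz_i^\top$, Jensen's inequality and Lemma B.1(a) give
$$
\|v_k\|^2_{M_k}=\|v_k\|^2+\sum_{i\le k}\rho_i(G_k)^2\le d+1+8\Gamma_KL .
$$
By Cauchy–Schwarz and Lemma A.2,
$$
\sum_{k\le K}\rho_{k+1}(G_k)^2\le\sum_{k\le K}\|z_{k+1}\|^2_{M_k^{-1}}\|v_k\|^2_{M_k}\le D\,(d+1+8\Gamma_KL).
$$
Combine this with (6) and (2). ∎

The last lemma allows a planning error $\sigma$, which is zero for Algorithm 1.

**Lemma B.4 (Comparison with $\pi^\star$ and $\bar\pi$).** Let $Y_k\ge0$, and suppose $\pi_k$ maximizes $\widehat V^\pi_{r+\widehat b_k}+Y_k\widehat V^\pi_{g+\widehat b_k}$ to within $\sigma\ge0$. Put $u_k=b-\widehat V^{\pi_k}_{g+\widehat b_k}$. Then:

(a) $b-V_g^{\pi_k}\le u_k+2w_k$.

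(b) $V_r^{\pi^\star}-V_r^{\pi_k}\le-Y_ku_k+(2+Y_k)w_k+\sigma$.

(c) If $Y_k\ge1$, then $u_k\le1/Y_k-\theta+3w_k+\sigma$.

*Proof.* For $c\in\{r,g\}$ and every $\pi$, Lemma B.2 gives
$$
V_c^\pi\le\widehat V^\pi_{c+\widehat b_k}+e_k,\qquad
\widehat V^{\pi_k}_{c+\widehat b_k}\le V_c^{\pi_k}+2w_k-e_k .
$$
The second inequality with $c=g$ proves (a). Using both inequalities, the choice of $\pi_k$, and $e_k\le w_k$,
$$
\begin{aligned}
V_r^\pi+Y_kV_g^\pi
&\le\widehat V^{\pi_k}_{r+\widehat b_k}+Y_k(b-u_k)+(1+Y_k)e_k+\sigma\\
&\le V_r^{\pi_k}+Y_k(b-u_k)+(2+Y_k)w_k+\sigma .
\end{aligned}
$$
For (b), take $\pi=\pi^\star$ and use $V_g^{\pi^\star}\ge b$. For (c), take $\pi=\bar\pi$, use $V_g^{\bar\pi}\ge b+\theta$ and $V_r^{\pi_k}-V_r^{\bar\pi}\le1$, and divide by $Y_k$. ∎

### B.2 Final Aggregation

*Proof of Theorem 3.1.* We use Lemma B.4 with $\sigma=0$. Note that $|u_k|\le1+(1+\bar b)H\le3\bar bH$, and that (2) gives $W\ge9\bar bH$.

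*Regret.* The projection gives $Y_{k+1}^2\le(Y_k+\eta u_k)^2$. Summing from $Y_1=0$,
$$
-\sum_kY_ku_k\le\frac\eta2\sum_ku_k^2\le\frac{9\bar bH\sqrt K}\theta\le\frac{W\sqrt K}\theta .
$$
Since $2+Y_k\le4/\theta$, Lemmas B.4(b) and B.3 give $\mathrm{Regret}\le5W\sqrt K/\theta$.

*Violation.* If $K<36$, the violation is at most $K\le6\sqrt K$. Otherwise $\eta|u_k|\le6/(\theta\sqrt K)\le1/\theta$, and we claim that
$$
u_k\le\frac{Y_{k+1}-Y_k}\eta+3w_k . \tag{7}
$$
There are two cases.

- If $Y_k+\eta u_k\le\xi$, then $Y_{k+1}\ge Y_k+\eta u_k$, and (7) follows.
- If $Y_k+\eta u_k>\xi=2/\theta$, then $Y_{k+1}=\xi\ge Y_k$ and $Y_k>1/\theta\ge1$. Lemma B.4(c) gives $u_k\le3w_k$, and (7) follows again.

Sum (7) and apply Lemmas B.4(a) and B.3:
$$
\sum_k(b-V_g^{\pi_k})\le\frac\xi\eta+5\sum_kw_k\le\bar bH\sqrt K+5W\sqrt K\le6W\sqrt K .
$$

*Rates.* If $\lambda_k=\widetilde O((\Gamma_k+d^2)/d)$, then $\lambda D$ and $D(d+1+8\Gamma_KL)$ are both $\widetilde O(d^2\Gamma_K)$. Hence $W=\widetilde O(\bar bH^2d^2\Gamma_K)$. For $\epsilon_k=k^{-p}$ we have $\Gamma_K=|\mathcal A|K^p$.

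*Execution policies.* We have $\widetilde\pi_k-\pi_k=\epsilon_k(U-\pi_k)$, and the true action values lie in $[0,1]$. Lemma A.3(iii) gives
$$
|V_c^{\widetilde\pi_k}-V_c^{\pi_k}|\le H\epsilon_k,\qquad c\in\{r,g\}. \tag{8}
$$
Summing over $k$ completes the proof. ∎

## C Hard-Violation Analysis

### C.1 The Softmax Candidates

Put
$$
B=H\Big(1+\max_k\frac{\alpha_k}{\sqrt{\lambda_k}}\Big),\qquad\sigma=H\tau\ln|\mathcal A|,\qquad\kappa=\frac{HB^2\eta_h}\tau .
$$
Then $|Q^\pi_{\widehat P_k,g\pm\widehat b_k}|\le B$ for every $\pi$.

**Lemma C.1 (Softmax loss and sensitivity).** Fix $k$ and $Y,Y'\ge0$.

(a) The policy $\pi_{k,Y}$ maximizes $\widehat V^\pi_{r+\widehat b_k}+Y\widehat V^\pi_{g+\widehat b_k}$ to within $\sigma$.

(b) If $|Y-Y'|\le\eta_h$, then $\big|\widehat V^{\pi_{k,Y}}_{g-\widehat b_k}-\widehat V^{\pi_{k,Y'}}_{g-\widehat b_k}\big|\le\kappa$.

*Proof.* For $z\in\mathbb R^{\mathcal A}$, let $\nu$ be the distribution with $\nu_a\propto e^{z_a/\tau}$.

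(a) We have $\langle\nu,z\rangle-\tau\sum_a\nu_a\ln\nu_a=\tau\ln\sum_ae^{z_a/\tau}\ge\max_az_a$. Hence $0\le\max_az_a-\langle\nu,z\rangle\le\tau\ln|\mathcal A|$. Apply Lemma A.3(iii) in $\widehat P_k$, taking $\pi'$ to be an optimal policy. This policy is greedy for its own action-value function $Q_{k,Y}$.

(b) The derivative of $\nu$ in a direction $\Delta$ has entries $\nu_a(\Delta_a-\langle\nu,\Delta\rangle)/\tau$. Its $\ell_1$ norm is at most $\sqrt{\operatorname{Var}_\nu\Delta}/\tau\le\|\Delta\|_\infty/\tau$. Moreover,
$$
Q_{k,Y}=\sup_\pi\big(Q^\pi_{\widehat P_k,r+\widehat b_k}+YQ^\pi_{\widehat P_k,g+\widehat b_k}\big)
$$
is $B$-Lipschitz in $Y$ at every $(s,a)$. The two policies therefore differ by at most $B\eta_h/\tau$ in $\ell_1$ at every state. Apply Lemma A.3(iii) in $\widehat P_k$ with $c=g-\widehat b_k$. ∎

### C.2 Final Aggregation

*Proof of Theorem 4.1.* By Lemma C.1(a), Lemma B.4 applies with the above $\sigma$. From (2), $W\ge dH^2$ and $W\ge H\sqrt{\Gamma_K}$. The tuning therefore gives
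$$
\sigma=O(W/\sqrt K),\qquad\kappa=\widetilde O(WK^{-3/4}),\qquad\sum_k\ell_k=\widetilde O(W\sqrt K). \tag{9}
$$

*Violation.* Since $d_1\le H\rho_i$ as measures, Lemma B.1(a) gives
$$
e_k^2\le d_1(G_k^2)\le\frac Hk\sum_{i\le k}\rho_i(G_k^2)\le\frac{8H\Gamma_kL}k\le\ell_k^2 .
$$
The last step uses $L\le2\iota_k$ and $C_{\rm cert}\ge4$. If $Y_k$ is certified, Lemma B.2 gives $V_g^{\pi_k}\ge\widehat V^{\pi_k}_{g-\widehat b_k}-e_k\ge b$, so the episode has no violation.

If $K<16\theta^{-4}$, the total violation is at most $K$ and the bound holds. Otherwise, an episode with no certified point has $Y_k=K^{1/4}\ge2/\theta$. Put $\chi_k=5w_k+\sigma$. Parts (a) and (c) of Lemma B.4 give
$$
[b-V_g^{\pi_k}]_+\le[\chi_k-\theta/2]_+\le\min\{\chi_k,\ \chi_k^2/(2\theta)\},
$$
where the last bound follows from $(\chi_k-\theta)^2\ge0$. By Lemma B.3 and (9), $\sum_k\chi_k^2=O(W^2)$, and hence $\sum_k\chi_k=O(W\sqrt K)$. This proves the violation bound.

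*Regret.* If $Y_k>0$, the preceding grid point was not certified. Lemma C.1(b) then gives $\widehat V^{\pi_k}_{g-\widehat b_k}\le b+\ell_k+\kappa$, so
$$
-u_k=\widehat V^{\pi_k}_{g-\widehat b_k}+2\widehat V^{\pi_k}_{\widehat b_k}-b\le\ell_k+\kappa+2w_k .
$$
If $Y_k=0$, the term $Y_ku_k$ vanishes. In both cases Lemma B.4(b) gives
$$
V_r^{\pi^\star}-V_r^{\pi_k}\le K^{1/4}(5w_k+\ell_k+\kappa)+\sigma .
$$
Summing with Lemma B.3 and (9) gives $\mathrm{Regret}\le\widetilde O(WK^{3/4})$.

The statement for the execution policies follows from (8). ∎
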